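# Hitting Disks in Near-Linear Time: Factor 1+ε for Almost Every Dilation, Factor 3+ε Always

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given points and disks in the plane, $n$ objects in all, the hitting set problem asks for the fewest points that meet every disk. Bus, Garg, Mustafa and Ray obtained an $(8+\epsilon)$-approximation in expected time $O(n^{2.34})$ by local search. Factor $1+\epsilon$ is also attainable, but in the worst case the exponent of $n$ must then grow with $1/\epsilon$, unless FPT = W[1].

We show that this worst case is fragile. Take any feasible instance and multiply all its radii by a common factor $\lambda\in[1,2]$. For fixed $\epsilon$, we give a deterministic algorithm that runs in time $n(\log n/\beta)^{O(1/\epsilon^3)}$ and returns a $(1+\epsilon)$-approximation of the dilated instance for every $\lambda$ outside a set of measure $\beta$. On every feasible input it returns a $(3+\epsilon)$-approximation, and this guarantee alone takes time $O(n\log^3 n\log\log n)$. We also obtain factor $1+\epsilon$ in near-linear time, without dilation, whenever the optimum is at least $n/\mathrm{polylog}\,n$. The last two results hold for lower halfspaces in $\mathbb R^3$, and hence also for covering points by disks.

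## 1 Introduction

Let $P$ be a set of points and $\mathcal D$ a nonempty set of closed disks of arbitrary radii in the plane, and let $n=|P|+|\mathcal D|$. A *hitting set* is a subset of $P$ that meets every disk. The instance is *feasible* if a hitting set exists, and OPT denotes the smallest size of one. Computing OPT is NP-hard, so the question is what quality can be reached in what time.

The fastest published algorithms round a fractional solution with an $\epsilon$-net, following Brönnimann and Goodrich [6]. Agarwal and Pan [1] did this in near-linear expected time, and Chan and He [9] in deterministic time $O(n\log^3 n\log\log n)$. The approximation factor is inherited from the net. The construction of Bus et al. [8] gives about $13.4$.

### 1.1 Local search.

Mustafa and Ray [21] proved that local search achieves factor $1+\epsilon$ in time $n^{O(1/\epsilon^2)}$. Bus, Garg, Mustafa and Ray [7] studied its cheapest useful form, which exchanges three points for two. They showed that its ratio is exactly $8$, and they reached factor $8+\epsilon$ in expected time $\tilde O(n^{7/3})$.

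Exchanging four points for three gives factor $4$ [3], but the search is more expensive. Exchanges of size $\Omega(1/\epsilon^2)$ are necessary for factor $1+\epsilon$ [17]. The difficulty is not confined to local search. The problem is W[1]-hard even for unit disks [19], so no scheme runs in time $f(\epsilon)n^{O(1)}$ on all inputs unless FPT = W[1].

| | Quality | Time | Inputs |
|---|---|---|---|
| Mustafa–Ray [21] | $1+\epsilon$ | $n^{O(1/\epsilon^2)}$ | all |
| Bus et al. [7] | $8+\epsilon$ | $\tilde O(n^{7/3})$, expected | all |
| Chan–He [9] | $O(1)$ | $O(n\log^3 n\log\log n)$ | all |
| This paper | $3+\epsilon$ | $O(n\log^3 n\log\log n)$ | all |
| This paper | $1+\epsilon$ | $\tilde O(n)$ | all but a $1/\mathrm{polylog}\,n$ fraction of dilations |
| This paper | $1+\epsilon$ | $\tilde O(n)$ | $\mathrm{OPT}\ge n/\mathrm{polylog}\,n$ |

Table 1: Hitting disks of arbitrary radii, for fixed $\epsilon$. In the last two rows the power of $\log n$ depends on $\epsilon$.

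### 1.2 Our Contributions.

Throughout, $\epsilon\in(0,1]$ is fixed, and constant factors in running times may depend on it. All our algorithms are deterministic and work on the real RAM. They make no assumption on the spread of the points or the ratio of the radii.

Write $\lambda\mathcal D$ for the disks of $\mathcal D$ with the same centers and with radii multiplied by $\lambda$. Our main result is that near-linear time suffices for factor $1+\epsilon$ on almost every dilation of every feasible instance.

**Theorem A** (Proof in Section 3). *For every $\beta\in(0,1/2]$ there is an algorithm with running time $n(\log n/\beta)^{O(1/\epsilon^3)}$ and the following guarantees.*

1. *On every feasible input it returns a hitting set of size at most $(3+\epsilon)\mathrm{OPT}$.*
2. *For every feasible $(P,\mathcal D)$ and every $\lambda\in[1,2]$ outside a set of Lebesgue measure at most $\beta$, its output on $(P,\lambda\mathcal D)$ has size at most $(1+\epsilon)\mathrm{OPT}(P,\lambda\mathcal D)$.*

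The algorithm is not told $\lambda$. It hits every disk of its input and is compared with the optimum of that same input. In the language of smoothed analysis [23], one random number is enough perturbation: if $\lambda$ is uniform in $[1,1+\sigma]$ with $\sigma\le1$, then the factor is $1+\epsilon$ with probability at least $1-\beta/\sigma$.

Our other two results need no dilation and hold in greater generality.

**Theorem B** (Proof in Section 3). *For feasible instances of hitting lower halfspaces in $\mathbb R^3$, and in particular of hitting disks or of covering points by disks, a $(3+\epsilon)$-approximation can be computed in time $O(n\log^3 n\log\log n)$.*

**Theorem C** (Proof in Section 3). *For the same instances, a $(1+\epsilon)$-approximation can be computed in time*
$$O\!\left(n\log^3 n\log\log n+n\log n\cdot(n/\mathrm{OPT})^{O(1/\epsilon^3)}\right).$$

**Remark:** For an arbitrary undilated instance with a small optimum, our near-linear guarantee is $3+\epsilon$ and no better. The constants grow quickly with $1/\epsilon$, and we make no claim of practicality.

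All three theorems rest on one reduction. At a loss of $1+\epsilon$, it splits the input into disjoint instances whose optima are bounded by a constant.

Several ingredients come from earlier work. Chan and He [10] combined shallow cuttings with planar separators for constant-factor dynamic set cover. To lose only $1+\epsilon$, we need a separator that avoids most of an unknown optimal solution. We find one by reweighting, as Chazelle and Welzl [13] did for trees of low crossing number, and we repair the damage with an exchange graph in the manner of [21].

For Theorem B, the small instances are solved by a variant of the halving algorithm [18]. The idea of replacing a majority vote by a simple hypothesis also appears in proper learning [5]. For Theorem A, they are solved by grid branching of the kind used for $k$-center [2]. Har-Peled and Lee [16] earlier used a slight expansion of the objects to obtain a polynomial-time scheme for covering by fat shapes.

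## 2 Analysis of Efficiency: Splitting the Instance

We work in a dual setting. An instance $(P,Q)$ consists of a set $P$ of non-vertical planes in $\mathbb R^3$ and a set $Q$ of points, called *targets*, with $n=|P|+|Q|$. A plane *covers* the points on or above it. A *cover* is a subset of $P$ that covers every target.

Regard the plane $z=ax+by+c$ as the point $(a,b,c)$. The planes covering a given target then form a lower halfspace, so this is exactly the problem of hitting lower halfspaces. Both disk problems are special cases.

- For hitting disks, map the point $(a,b)$ to the plane $z=a^2+b^2-2ax-2by$. Map the disk with center $(x,y)$ and radius $\rho$ to the target $(x,y,\rho^2-x^2-y^2)$.
- For covering by disks, map the disk with center $(a,b)$ and radius $\rho$ to the plane $z=a^2+b^2-\rho^2-2ax-2by$. Map the point $(x,y)$ to the target $(x,y,-x^2-y^2)$.

A *splitting* of $(P,Q)$ consists of a set $Z\subseteq P$ and feasible instances $(P_i,Q_i)$, called *pieces*. The $P_i$ are disjoint subsets of $P$, and the $Q_i$ partition the targets not covered by $Z$. The *value* of the splitting is
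$$|Z|+\sum_i\mathrm{OPT}(P_i,Q_i).$$
Adding to $Z$ a cover of each piece gives a cover of $Q$. The pieces have total size at most $n$.

**Theorem 1.** *Given a feasible instance, one can compute $O(\epsilon^{-1}\log n)$ splittings in time $O(n\log^3 n\log\log n)$ such that*

1. *every piece has optimum at most $K=O(\epsilon^{-3})$ and has $O(\epsilon^{-3}n/\mathrm{OPT})$ planes;*
2. *at least one splitting has value at most $(1+\epsilon)\mathrm{OPT}$.*

### Preparing for the algorithm.

We use four known facts. In this section, hidden constants outside running times are absolute.

**(F1)** A cover of size $O(\mathrm{OPT})$ can be computed deterministically in time $O(n\log^3 n\log\log n)$ [9, Theorem 1].

**(F2)** Given a multiset of $N$ planes and $b\ge1$, the following can be computed deterministically in time $O(N\log N)$ ([11]; see also [9, Section 4.1]).

- A *shallow cutting*: $O(1+N/b)$ downward-closed convex cells of constant complexity, whose union contains every point lying above at most $b$ planes. Each cell meets $O(b)$ planes and comes with the list of these planes.
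- A *net*: $O(1+N/b)$ of the planes, which together cover every point lying above more than $b$ planes.

**(F3)** Given a planar graph with $v$ vertices and $r\ge1$, one can find in time $O(v\log v)$ a set of $O(v/\sqrt r)$ vertices whose removal leaves components of at most $r$ vertices [15].

**(F4)** The edge graph of the upper hull of a finite set in $\mathbb R^3$ is planar. Its vertices on or above any non-vertical plane induce a connected subgraph, because each has a monotone edge path to the face farthest above that plane. The symmetric statement holds for lower hulls.

The first lemma describes the instance by a small planar graph.

**Lemma 1.** *Let $\mu$ be a probability distribution on $P$, and let $1\le s\le n$. In time $O(n\log n)$ one can compute a set $Y\subseteq P$ of size $O(s)$, a planar graph $G$ on $O(s)$ points of $\mathbb R^3$, and for each vertex $v$ the set $P_v$ of planes covering $v$, with the following properties.*

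- *(a) For every vertex $v$, we have $\mu(P_v)=O(1/s)$ and $|P_v|=O(n/s)$.*
- *(b) The vertices covered by any one plane induce a connected (possibly empty) subgraph.*
- *(c) Each target $q$ not covered by $Y$ is assigned a triangle $\tau(q)$ of $G$, and every plane covering $q$ covers a vertex of $\tau(q)$.*

*Proof.* Take $1+\lfloor n\mu(p)\rfloor$ copies of each plane $p$, at most $2n$ in total. Remove degeneracies by a symbolic perturbation that lowers every copy. This does not change which targets are covered, and a point covered by $p$ lies above all copies of $p$. Apply (F2) with $b=\lceil n/s\rceil$, and let $Y$ be the set of planes having a copy in the net.

Choose a triangle $\Delta$ in the $xy$-plane that contains the projections of all targets. Clip the cells to the region over $\Delta$ and below a horizontal plane higher than all targets. The clipped cells have $O(s)$ vertices in total. Let $G$ be the edge graph of the upper hull of these vertices, with its faces triangulated.

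If $p$ covers a vertex of a cell, then all copies of $p$ meet that cell. There is at least one such copy, and there are at least $n\mu(p)$. This gives (a), and the sets $P_v$ can be read from the lists in total time $O(n)$. Property (b) follows from (F4).

A target $q$ not covered by $Y$ lies above at most $b$ copies. It therefore belongs to a clipped cell, and so lies on or below a triangle $\tau(q)$ of the upper hull. A plane passing strictly above all three vertices of $\tau(q)$ passes strictly above $q$, which proves (c).

Planar point location in the lower envelope of $Y$ and in the hull finds these targets and their triangles in time $O(n\log n)$. $\square$

The next lemma is a version of the exchange argument of [21]. It is used only in the analysis.

**Lemma 2.** *For any two covers $S$ and $O$ there are sets $N(o)\subseteq S$, for $o\in O$, such that*
$$\sum_{o\in O}|N(o)|\le7(|S|+|O|),$$
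*and $(O\setminus B)\cup\bigcup_{o\in B}N(o)$ is a cover for every $B\subseteq O$.*

*Proof.* Regard the planes of $S\cup O$ as points, and start with the edge graph of their lower hull. A point that is not a hull vertex lies on or above a convex combination of at most three hull vertices. Join it to these vertices. Every lower halfspace containing the point contains one of them.

The resulting graph has at most $3|S\cup O|$ edges. By (F4), the points in any lower halfspace induce a connected subgraph. Let $N(o)$ consist of the members of $S$ that are equal or adjacent to $o$. Each edge is counted at most twice, which gives the size bound.

The planes covering a target $q$ induce a connected subgraph that meets both $O$ and $S$. Hence some $o\in O$ and some member of $N(o)$ both cover $q$. One of the two belongs to the stated set. $\square$

### The Algorithm.

Let $\gamma=\epsilon/c$ for a sufficiently large absolute constant $c$. Each round cuts the graph of Lemma 1 along a separator and marks the planes that cover a separator vertex. Marked planes gain weight, which prevents any one plane from being marked often.

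**Algorithm 1: Computing the splittings.**

1. Compute a cover $S$ by (F1), and put $h=|S|$.
2. If $h<1/\gamma$, output the splitting with $Z=\emptyset$ and the single piece $(P,Q)$, and stop.
3. Set $w(p)=1$ for all $p\in P$. Repeat the following $T=\lceil\gamma^{-1}\log_2n\rceil$ times.
   - (a) Let $\mu$ be the average of $w/w(P)$ and the uniform distribution on $S$. Apply Lemma 1 with $s=\gamma h$.
   - (b) Apply (F3) to $G$ with $r=\lceil\gamma^{-2}\rceil$. Let $X$ be the separator, and let $G_1,G_2,\dots$ be the components of $G-X$.
   - (c) *Mark* the planes in $M=\bigcup_{v\in X}P_v$, and put $Z=Y\cup(S\cap M)$.
   - (d) Let $P_i$ be the set of unmarked planes that cover a vertex of $G_i$. Let $Q_i$ be the set of targets $q$ not covered by $Z$ for which $\tau(q)$ has a vertex in $G_i$.
   - (e) Output $Z$ and the pieces $(P_i,Q_i)$ with $Q_i\neq\emptyset$.
   - (f) Double $w(p)$ for every $p\in M$.

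### Analysis of the Algorithm.

If the algorithm stops in step 2, then $\mathrm{OPT}<1/\gamma$ and Theorem 1 is immediate. Assume that it does not. In each round $|X|=O(\gamma s)$, so Lemma 1(a) gives $\mu(M)=O(\gamma)$. By the definition of $\mu$,
$$w(M)=O(\gamma)\,w(P),\qquad |Z|\le|Y|+2h\,\mu(M)=O(\gamma h).\tag{1}$$

**Claim 2.1.** *Each round outputs a splitting that satisfies part 1 of Theorem 1. Moreover, every unmarked plane that covers a target of $Q_i$ belongs to $P_i$.*

*Proof.* The vertices covered by an unmarked plane avoid $X$, and they induce a connected subgraph by Lemma 1(b). So they lie in one component, and the $P_i$ are disjoint. The vertices of $\tau(q)$ outside $X$ are pairwise adjacent, so the $Q_i$ are disjoint as well.

Let $q$ be a target not covered by $Z$, and let $p$ be an unmarked plane covering $q$. By Lemma 1(c), $p$ covers a vertex of $\tau(q)$. This vertex is outside $X$, so it lies in some $G_i$. Then $q\in Q_i$ and $p\in P_i$.

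Such a plane $p$ can always be found in $S$, because $S$ is a cover and $S\cap M\subseteq Z$. Thus the $Q_i$ contain all targets not covered by $Z$, and $S\cap P_i$ covers $Q_i$. Finally, Lemma 1(a) gives
$$|S\cap P_i|\le2h\,\mu(P_i)=O(hr/s)=O(\gamma^{-3}),$$
$$|P_i|=O(rn/s)=O(\gamma^{-3}n/\mathrm{OPT}).\qquad\square$$

**Claim 2.2.** *Every plane is marked in $O(\gamma T)$ rounds.*

*Proof.* By (1), each round multiplies $w(P)$ by at most $1+O(\gamma)$. A plane marked $j$ times has weight $2^j$, so $2^j\le n(1+O(\gamma))^T$. Hence $j\le\log_2n+O(\gamma T)=O(\gamma T)$. $\square$

**Claim 2.3.** *The average value of the $T$ splittings is at most $(1+\epsilon)\mathrm{OPT}$.*

*Proof.* Fix an optimal cover $O$ and apply Lemma 2 to $S$ and $O$. The sets $N(o)$ do not depend on the round. In a round with marked set $M$, the set
$$O'=(O\setminus M)\cup\bigcup_{o\in O\cap M}N(o)$$
is a cover. Its marked planes lie in $S\cap M\subseteq Z$, so they cover no target of any piece. By Claim 2.1, $O'\cap P_i$ covers $Q_i$. Since the $P_i$ are disjoint, the value of the splitting is at most
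$$|Z|+|O|+\sum_{o\in O\cap M}|N(o)|.$$
By Claim 2.2 and Lemma 2, the last sum has average $O(\gamma)(h+|O|)$ over the rounds. Using (1) and $h=O(\mathrm{OPT})$, the average value is at most $(1+O(\gamma))\mathrm{OPT}$. The claim follows by the choice of $c$. $\square$

**Running time:** Step 1 takes time $O(n\log^3 n\log\log n)$. The sets $P_v$ have total size $O(n)$, so each of the $O(\log n)$ rounds takes time $O(n\log n)$. This completes the proof of Theorem 1.

## 3 Analysis of Quality: Solving the Pieces

Each algorithm below solves every piece of every splitting, forms one solution per splitting, and returns the smallest. If each piece is solved within factor $\rho\ge1$, the result has size at most $\rho(1+\epsilon)\mathrm{OPT}$.

### Instances with a large optimum.

*Proof of Theorem C.* Solve each piece exactly by trying all sets of at most $K$ planes. This takes time $O(|Q_i|\,(|P_i|+1)^K)$. Since $|P_i|=O(\epsilon^{-3}n/\mathrm{OPT})$ and $\sum_i|Q_i|\le n$, one splitting costs $O(n(n/\mathrm{OPT})^K)$. There are $O(\log n)$ splittings. $\square$

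### Arbitrary instances.

A tuple of planes *misses* a point if none of its planes covers that point. The factor $3$ comes from the next lemma. Its proof uses the sampling method of Clarkson and Shor [14], and related counts for colored objects appear in [4].

We need the theorem of Pach and Sharir [22]: the upper envelope of piecewise linear bivariate functions, whose graphs consist of $N$ triangles in total, has complexity $O(N^2\alpha(N))$. Here $\alpha$ is the inverse Ackermann function.

**Lemma 3.** *For every $k$ there is an $m$ with the following property. For any $k$-tuples of planes $O^1,\dots,O^m$, there is a set $I$ of three indices such that every point missed by all $O^i$ with $i\in I$ is also missed by some $O^j$ with $j\notin I$.*

*Proof.* Suppose instead that every triple $I$ has a witness point missed by exactly the tuples indexed by $I$. Raise the witnesses slightly, so that they remain witnesses and lie on no plane. Then perturb the $mk$ labelled planes into general position, keeping all witnesses valid.

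Let $f_j$ be the pointwise minimum of the planes of $O^j$, restricted to a generic triangle $\Delta$ that contains the projections of all witnesses. The graphs of the $f_j$ consist of $O(mk)$ triangles, and no four graphs share a point. For every triple $I$, its witness shows that the polygonal set
$$\Omega_I=\Big\{x\in\Delta:\ \min_{i\in I}f_i(x)>\max_{j\notin I}f_j(x)\Big\}$$
is nonempty.

Call a point a *vertex* if it lies on three graphs, or if it lies on two graphs and either on an edge of one of them or over $\partial\Delta$. A vertex is *shallow* if at most two graphs pass strictly above it.

Keep each graph independently with probability $1/2$. A shallow vertex becomes a vertex of the upper envelope of the kept graphs with probability at least $2^{-5}$. By [22], there are therefore $O((mk)^2\alpha(mk))$ shallow vertices.

We now charge each triple $I$ to a shallow vertex or a corner of $\Delta$. Let $x$ be an extreme point of the convex hull of the closure of $\Omega_I$, and put $z=\min_{i\in I}f_i(x)$. There are two cases.

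**Case 1: $z>\max_{j\notin I}f_j(x)$.** Then $\Omega_I$ contains a neighborhood of $x$ in $\Delta$, so $x$ is a corner of $\Delta$. This corner determines $I$.

**Case 2: $z=\max_{j\notin I}f_j(x)$.** Then $(x,z)$ lies on at least two graphs. It must be a vertex, since otherwise $\Omega_I$ would coincide with a halfplane near $x$, and $x$ would not be extreme. All graphs strictly above $(x,z)$ have indices in $I$, and there are at most two of them, so the vertex is shallow. The triple $I$ consists of these indices and some of the at most three indices of graphs through $(x,z)$. Hence at most three triples are charged to this vertex.

It follows that $\binom m3=O((mk)^2\alpha(mk))$, which is false for $m$ large enough in terms of $k$. $\square$

**Lemma 4.** *For every $k$ there is a $\delta>0$ with the following property. Let $\nu$ be a probability distribution on $P^k$. Either some three tuples in its support, not necessarily distinct, together cover $Q$, or some target is missed with $\nu$-probability at least $\delta$.*

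*Proof.* Take $m$ from Lemma 3 and put $\delta=m^{-4}$. Assume that the first alternative fails. For any three tuples $O,O',O''$ in the support, fix a target $q(O,O',O'')$ missed by all three.

Draw $O^1,\dots,O^m$ independently from $\nu$. By Lemma 3, there are always four distinct indices $a,b,c,j$ such that $O^j$ misses $q(O^a,O^b,O^c)$. For some fixed choice of these indices, this event has probability at least $m^{-4}$. Since $O^j$ is independent of the other three tuples, some fixed target is missed with probability at least $\delta$. $\square$

We use Lemma 4 to eliminate a constant fraction of all candidate solutions at each step, without listing them.

**Lemma 5.** *For fixed $k$, one can deterministically either find a cover of size at most $3k$ or certify that $\mathrm{OPT}>k$, in time $O(n\log n\log\log n)$.*

*Proof.* Maintain a set $C\subseteq Q$, initially empty, and let $V\subseteq P^k$ be the set of tuples that cover $C$. Divide the planes into *classes* according to the subset of $C$ that they cover. The classes are determined by $|C|$ halfspaces in $\mathbb R^3$, so there are $O((|C|+1)^3)$ of them. The set $V$ is a disjoint union of products $A_1\times\dots\times A_k$ of classes, and we store the list of these products. If the list is empty, then $\mathrm{OPT}>k$ and we stop.

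Otherwise, compute for each class $A$ a $(\delta/2k)$-approximation $A'\subseteq A$. This is a nonempty subset such that, for every point, the fractions of $A$ and of $A'$ covering it differ by at most $\delta/(2k)$. For halfspace ranges and fixed accuracy, such a subset of constant size can be found deterministically in time $O(|A|)$ [20].

Define $\nu$ as follows. Choose a product $A_1\times\dots\times A_k$ from the list with probability proportional to its size, and then choose a uniformly random tuple of $A'_1\times\dots\times A'_k$.

Within one product, the probability of missing a given target is a product of $k$ numbers in $[0,1]$. Passing from the $A_j$ to the $A'_j$ changes each factor by at most $\delta/(2k)$. Hence, for every target $q$,
$$\Big|\Pr_{O\sim\nu}[O\text{ misses }q]-\frac{|\{O\in V:O\text{ misses }q\}|}{|V|}\Big|\le\frac\delta2.\tag{2}$$

Let $R$ be the union of the sets $A'$. Group the targets by the face of the arrangement of $R$ that contains them, and keep one target from each group. By exhaustive search over tuples of $R$ and these representatives, find one of the two outcomes of Lemma 4.

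In the first outcome, return the union of the three tuples. In the second, add the target to $C$ and repeat. By (2), this removes at least a $\delta/2$ fraction of $V$. Since $|V|\le n^k$ initially, there are $O(\log n)$ iterations. In particular, $|R|=O(\log^3n)$ throughout.

In one iteration, refining the classes and computing the approximations takes time $O(n)$. Point location in the arrangement of $R$ takes time $O(\log|R|)$ per target after $|R|^{O(1)}$ preprocessing [12], for a total of $O(n\log\log n)$. Listing the products and the exhaustive search take time $(\log n)^{O(k)}$, which is $O(n)$ for fixed $k$. $\square$

*Proof of Theorem B.* Apply Theorem 1 with $\epsilon/3$ in place of $\epsilon$. On each piece, run Lemma 5 for $k=1,2,\dots$ until it returns a cover. This happens for some $k\le\mathrm{OPT}(P_i,Q_i)\le K$, so the piece is solved within factor $3$. The best resulting cover has size at most $(3+\epsilon)\mathrm{OPT}$.

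The pieces of one splitting have total size at most $n$. Solving the pieces of all splittings therefore takes time $O(n\log^2n\log\log n)$, which is dominated by the time in Theorem 1. $\square$

### Almost every dilation.

We return to points and disks in the plane. First we show that a slight dilation removes the factor $3$ on every instance.

**Lemma 6.** *Let $(P,\mathcal D)$ be feasible and let $\eta\in(0,1/2]$. A hitting set for $(1+\eta)\mathcal D$ of size at most $(1+\epsilon)\mathrm{OPT}(P,\mathcal D)$ can be computed in time*
$$O\!\left(n\log^3n\log\log n+n\log n\cdot\eta^{-O(1/\epsilon^3)}\right).$$

*Proof.* Apply Theorem 1 to $(P,\mathcal D)$. It suffices to find, for each piece $(P_i,\mathcal D_i)$, at most $\mathrm{OPT}(P_i,\mathcal D_i)$ points that hit $(1+\eta)\mathcal D_i$.

We search recursively with a set $\mathcal U\subseteq\mathcal D_i$ of remaining disks and a budget $j$. The search succeeds if $\mathcal U$ is empty, and otherwise fails if $j=0$. In the remaining case, take a smallest disk $D\in\mathcal U$, of radius $\rho$. Cover $D$ by $O(\eta^{-2})$ squares of diameter at most $\eta\rho$, and select one point from each square that meets $P_i\cap D$. Branch on each selected point $p$: add $p$ to the solution, delete the disks whose $(1+\eta)$-dilations contain $p$, and continue with budget $j-1$.

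We claim that the search succeeds whenever $\mathcal U$ has a hitting set $O\subseteq P_i$ of size at most $j$. Take $o\in O\cap D$, and let $p$ be the point selected in a square containing $o$. Every disk of $\mathcal U$ containing $o$ has radius at least $\rho$, and $|p-o|\le\eta\rho$, so its dilation contains $p$. In this branch, the remaining disks are therefore hit by $O\setminus\{o\}$. The claim follows by induction on $j$.

Start with $\mathcal U=\mathcal D_i$, and try $j=1,2,\dots$ until the first success, which occurs for some $j\le\mathrm{OPT}(P_i,\mathcal D_i)\le K$. The time is $(|P_i|+|\mathcal D_i|)\,\eta^{-O(K)}$. Summing over the pieces and splittings gives the bound. $\square$

It remains to show that a slight dilation rarely changes the optimum by much. Write $\mathrm{OPT}(\lambda)=\mathrm{OPT}(P,\lambda\mathcal D)$, with value $\infty$ if that instance is infeasible.

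**Lemma 7.** *Let $(P,\mathcal D)$ be feasible and let $\eta>0$. The set of $\lambda\in[1,2]$ satisfying*
$$\mathrm{OPT}\big(\lambda/(1+\eta)\big)>(1+\epsilon)\,\mathrm{OPT}(\lambda)$$
*has measure at most $2\eta\big(1+\ln n/\ln(1+\epsilon)\big)$.*

*Proof.* For $x\ge0$, the function $g(x)=\ln\mathrm{OPT}(e^x)$ is nonincreasing and takes values in $[0,\ln n]$. Put $\theta=\ln(1+\eta)\le\eta$. For every $L\ge\theta$,
$$\int_\theta^L\big(g(x-\theta)-g(x)\big)\,dx=\int_0^\theta g(x)\,dx-\int_{L-\theta}^Lg(x)\,dx\le\theta\ln n.$$
The integrand on the left is nonnegative. So it exceeds $\ln(1+\epsilon)$ on a set of measure at most $\theta\ln n/\ln(1+\epsilon)$. The values $x\in[0,\theta)$ add at most $\theta$. Finally, the map $x\mapsto e^x$ expands lengths by a factor of at most $2$ on $[0,\ln2]$. $\square$

*Proof of Theorem A.* Put $\epsilon'=\epsilon/3$ and
$$\eta=\frac{\beta}{2\big(1+\ln n/\ln(1+\epsilon')\big)}.$$
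On input $(P,\mathcal E)$, first compute a hitting set by Theorem B. Next, test whether $(P,(1+\eta)^{-1}\mathcal E)$ is feasible, by finding the point of $P$ nearest to each center in total time $O(n\log n)$. If it is feasible, apply Lemma 6 to it with accuracy $\epsilon'$. This gives a second hitting set for $\mathcal E$. Return the smallest hitting set found.

Part 1 follows from Theorem B. Since $1/\eta=O(\log n/\beta)$, the running time is $n(\log n/\beta)^{O(1/\epsilon^3)}$.

For part 2, let $\mathcal E=\lambda\mathcal D$. By Lemma 7 with accuracy $\epsilon'$, every $\lambda\in[1,2]$ outside a set of measure at most $\beta$ satisfies $\mathrm{OPT}(\lambda/(1+\eta))\le(1+\epsilon')\mathrm{OPT}(\lambda)$. For such $\lambda$ the shrunken instance is feasible, and the second hitting set has size at most
$$(1+\epsilon')\,\mathrm{OPT}\big(\lambda/(1+\eta)\big)\le(1+\epsilon')^2\,\mathrm{OPT}(\lambda)\le(1+\epsilon)\,\mathrm{OPT}(\lambda).\qquad\square$$
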